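# Fast Pivoting for Smallest Enclosing Balls of Perturbed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer, Gärtner and Kutz gave a simplex-like algorithm for the exact smallest enclosing ball of $n$ points in $\mathbb R^d$ and proved that it terminates under a Bland-type rule. We change the moment at which the algorithm drops a point and randomize its starting center. The resulting method still terminates on every input, at the same asymptotic cost per iteration.

If arbitrary points of the unit ball are perturbed by independent Gaussian noise of standard deviation $\sigma\le(d\log n)^{-1/2}$, the method needs $O(d\,\sigma^{-1/2}\log^{3/4}n)$ iterations in expectation. A planar example shows that the exponent of $\sigma$ cannot be improved, either for our method or for the original one under any pivot rule, as long as the dependence on $n$ is polylogarithmic.

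## 1 Introduction

Computing the smallest enclosing ball (SEB) of $n$ points in $\mathbb R^d$ is a classical task of geometric optimization. For fixed $d$, it takes expected linear time [1]. For the large dimensions that occur in machine learning, there are polynomial-time methods for convex quadratic programming in the bit model [2], as well as a randomized combinatorial method of subexponential complexity [3].

A method that works very well in practice is the pivoting algorithm of Fischer, Gärtner and Kutz [4], which builds on a heuristic of Hopp and Reeve [5]. It shrinks an enclosing ball by moving the center towards the circumcenter of some boundary points. The main theorem of [4] says that a version of Bland's rule makes this process finite. The small iteration counts reported there are experimental. Dual pivoting algorithms have been developed since [6, 7], but we know of no published bound that explains the speed of pivoting for the SEB problem. Wolfe's related method for minimum-norm points is exponential in the worst case under its standard rules [8].

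For linear programming, such discrepancies are addressed by the *smoothed analysis* of Spielman and Teng [9], in which an arbitrary input is perturbed by Gaussian noise of standard deviation $\sigma$. Bach and Huiberts [10] give a simplex method with $O(d^{11/4}\sigma^{-1/2}\log^{7/4}n)$ expected pivots for small $\sigma$, and they show that the exponent of $\sigma$ is optimal. Polynomial smoothed bounds are also known for the solution path of the Lasso [11, 12].

In this paper, we obtain a smoothed bound for the SEB problem that is linear in the dimension. We keep the walking step and the data structure of [4], but we drop points *during* a walk rather than at its end. With a least-index rule, this algorithm is finite and exact on all inputs (Theorem 1). Started from a random center on a perturbed subset of the unit ball, it takes

$$O\big(d\,\sigma^{-1/2}\log^{3/4}n+d\log^{3/2}n\,\log d\big)$$

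iterations in expectation (Theorem 2). In the plane, about $\sigma^{-1/2}$ iterations can be necessary for any algorithm of this kind that starts near an input point (Theorem 3).

Several ingredients come from earlier work. Our dropping rule turns the algorithm into an instance of parametric quadratic programming [13, 14], and the finiteness proof is the usual least-index argument for complementarity problems [15, 16]. Bach and Huiberts [10] showed that a random objective keeps multipliers large, that noise keeps slacks large, and that the two effects together yield $\sigma^{-1/2}$. We compare an instance to the one with a point removed, as in the sampling lemma [17]; a similar conditioning is used for the Lasso in [12]. The use of Stein's formula to measure active sets comes from statistics [18, 19]. Our contribution is to turn these ideas into a direct bound on the rate at which points enter the support. The linear dependence on $d$ arises because a random start keeps the support small during most of the run.

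Our upper bounds concern the modified algorithm, not the procedure of [4] verbatim. We do not claim a polynomial bound in the worst case.

## 2 Sketch of the Algorithm

This section fixes notation and describes the pivot step informally.

**Basics.** Let $S\subset\mathbb R^d$ be an ordered set of $n$ points, where $n,d\ge2$, and let $\mathrm{SEB}(S)$ be its smallest enclosing ball. We write $B(c,r)$ for the closed ball with center $c$ and radius $r$. Following [4], a *support set* is a nonempty affinely independent set $T\subseteq S$. Its *circumcenter* $\mathrm{CC}(T)$ is the unique point of $\operatorname{aff}(T)$ that is equidistant from the points of $T$. An arbitrary point is equidistant from them if and only if its orthogonal projection onto $\operatorname{aff}(T)$ is $\mathrm{CC}(T)$.

**The pivot step.** As in [4], we maintain a support set $T$ and the center $c$ of a ball that contains $S$ and has $T$ on its boundary. We also remember the initial center $a$, called the *anchor*, and keep $c$ in the convex hull of $T\cup\{a\}$:

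$$c=(1-t)\,a+\sum_{p\in T}\mu_p\,p,\qquad \sum_{p\in T}\mu_p=t. \tag{1}$$

We call $\mu_p\ge0$ the *weight* of $p$, and $t$ the *time*. Time runs from $0$ to $1$. At time $1$ we have $c\in\operatorname{conv}(T)$, which certifies optimality.

**Walking.** As time increases, $c$ moves straight towards $\mathrm{CC}(T)$. A point that is about to leave the ball stops the walk and is inserted into $T$.

**Dropping.** A point whose weight is about to become negative also stops the walk, and it is deleted from $T$. Such a point has a negative coefficient in the affine representation of $\mathrm{CC}(T)$. This is the dropping criterion of [4], except that we apply it before $\mathrm{CC}(T)$ has necessarily been reached.

**The anchor.** Let $s$ be the first point of $S$, let $D=\max_{p\in S}\|p-s\|$, and let $\Delta$ be the integer power of two with $\Delta/2<D\le\Delta$. The *random anchor* is

$$a=s+\frac{\Delta}{\sqrt d}\,g, \tag{2}$$

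where $g$ is a standard normal vector in $\mathbb R^d$, redrawn until $\|g\|^2\le2d$. This choice requires no knowledge of the noise. We also analyze the deterministic choice $a=s$.

## 3 The Algorithm in Detail

In this section, $S$ and $a$ are arbitrary. For a support set $T$, write $\mathrm{CC}(T)=\sum_p\lambda_pp$ as an affine combination of $T$. Likewise, write the orthogonal projection of $a$ onto $\operatorname{aff}(T)$ as $\sum_pm_pp$, and put

$$v=\sum_pm_pp-a .$$

The coefficients $\lambda_p,m_p,\mu_p$ are understood to be zero for $p\notin T$.

**Lemma 1.** *For every support set $T$ and every $t$, exactly one pair $(c,\mu)$ with real weights satisfies* (1) *and has $c$ equidistant from the points of $T$. It is given by*

$$c=\mathrm{CC}(T)-(1-t)\,v,\qquad \mu=\lambda-(1-t)\,m .$$

*Proof.* The point $c$ in (1) projects to the point of $\operatorname{aff}(T)$ with affine coefficients $(1-t)m+\mu$. So $c$ is equidistant from $T$ if and only if these coefficients equal $\lambda$. Substituting into (1) gives $c$. $\square$

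Let $r$ be the common distance of $c$ from the points of $T$. The *slack* of $p\in S$ is

$$z_p=r^2-\|p-c\|^2=\zeta-\|p\|^2+2\langle p,c\rangle,\qquad \zeta=\|q\|^2-2\langle q,c\rangle, \tag{3}$$

where $q\in T$ is arbitrary. For fixed $T$, weights and slacks are affine functions of $t$, with slopes $m_p$ and $w_p=2\langle p-q,v\rangle$, respectively. Note that $w_p=0$ for $p\in\operatorname{aff}(T)$. For $t\in[0,1]$, we call $(T,t)$ *valid* if all weights and slacks are nonnegative.

**Lemma 2.** *If $(T,t)$ is valid, then $c$ is the unique minimizer of*

$$\Phi_t(x)=(1-t)\|x-a\|^2+t\max_{p\in S}\|x-p\|^2 .$$

*Proof.* By (1), $c$ is the weighted mean of $a$ and $T$, and the points of $T$ are farthest from $c$. Hence

$$\Phi_t(x)\ge(1-t)\|x-a\|^2+\sum_p\mu_p\|x-p\|^2=\Phi_t(c)+\|x-c\|^2.\qquad\square$$

Thus, for a given anchor, the ball $B(c,r)$ of a valid pair depends only on $S$ and $t$. We denote it by $B_S(t)$. In particular, $B_S(1)=\mathrm{SEB}(S)$.

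**The procedure.** A point $p$ is *blocking* if $\mu_p=0$ and $m_p<0$, or if $z_p=0$ and $w_p<0$. The first case implies $p\in T$, and the second implies $p\notin T$. If $t<1$ is the last time at which $T$ is valid, a blocking point exists. Fig. 1 states the algorithm.

```
procedure anchored-seb(S, a);
begin
    t := 0;  T := {q}, where q is a point of S farthest from a;
    loop
        [ Invariant: (T, t) is valid ]
        increase t to the largest value in [0,1] for which (T, t) is valid;
        if t = 1 then return B(c, r);
        p := the blocking point of smallest rank;
        if p is in T then delete p from T else insert p into T;
    end loop;
end anchored-seb;
```

**Fig. 1.** The anchored algorithm. Each deletion or insertion is a *pivot*.

The invariant holds initially, with $c=a$. An inserted point has $w_p\ne0$, so it lies outside $\operatorname{aff}(T)$. A deleted point is not the only point of $T$, because $\sum_pm_p=1$. Hence $T$ remains a support set. By the uniqueness in Lemma 1, a pivot changes neither the center nor the weights and slacks, so it preserves validity.

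An iteration requires the projection of $a$ onto $\operatorname{aff}(T)$, its affine coefficients, and the slopes $w_p$. The dynamic QR-decomposition of [4, Sec. 4] provides the first two in time $O(d^2)$. An iteration therefore costs $O(d(n+d))$ arithmetic operations.

**Termination.** The following theorem needs no assumption of general position.

**Theorem 1.** *For every $S$ and $a$, the algorithm uses each support set in at most one iteration. It returns $\mathrm{SEB}(S)$ after at most $n^{d+1}$ iterations.*

*Proof.* Consider two support sets, with data $m,w,v$ and $m',w',v'$. We have $\sum_p(m_p-m'_p)=0$ and $\sum_p(m_p-m'_p)p=v-v'$. Moreover, $w_p-w'_p$ differs from $2\langle p,v-v'\rangle$ by a constant independent of $p$. Since $m_pw_p=m'_pw'_p=0$, it follows that

$$\sum_p(m_pw'_p+m'_pw_p)=-\sum_p(m_p-m'_p)(w_p-w'_p)=-2\|v-v'\|^2\le0. \tag{4}$$

Suppose that $T$ is left at time $\tau$ and reappears later. As $T$ is invalid after time $\tau$, all pivots in between take place at time $\tau$. Let $C$ be the set of points exchanged in these pivots. Each of them is both inserted and deleted, and each has weight and slack zero throughout.

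Let $\ell\in C$ have the largest rank. Apply (4) to a set of the cycle from which $\ell$ is deleted (unprimed) and one into which $\ell$ is inserted (primed).

- A point outside $C$ belongs to both sets or to neither, so it contributes zero.
- A point of $C\setminus\{\ell\}$ blocks neither set, since it would have been preferred to $\ell$. Its four slopes are therefore nonnegative, and so is its contribution.
- The point $\ell$ contributes $m_\ell w'_\ell>0$.

This contradicts (4). There are at most $n^{d+1}$ support sets, and the output is correct by Lemma 2. $\square$

## 4 The Number of Iterations

A *$\sigma$-perturbed set* consists of points $p_i=\bar p_i+\sigma Z_i$, $1\le i\le n$. Here $\sigma>0$, the $\bar p_i$ are arbitrary points of the unit ball, and the $Z_i$ are independent standard normal vectors.

**Theorem 2.** *Let $S$ be a $\sigma$-perturbed set, put $\kappa=1/\sigma+\sqrt{d\log n}$, and let $N$ be the number of iterations of the algorithm in Fig. 1.*

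(i) *With the random anchor,*
$$\mathbb E N=O\Big(\min\big\{\,d\sqrt\kappa\,\log^{3/4}n,\ \ \sqrt d\,\kappa\log n\log d\,\big\}\Big).$$

(ii) *With the anchor $a=s$, we have $\mathbb EN=O(d\,\kappa\sqrt{\log n})$.*

The bound in the introduction follows from the first term of the minimum if $\sigma\le(d\log n)^{-1/2}$, and from the second otherwise.

**Conventions.** Until the last step of the proof, $\Delta>0$ is a *fixed* number. The anchor is either $s$, or it is given by (2) with this $\Delta$ and an *unconditioned* standard normal $g$ independent of $S$. In both cases, every point $p\ne s$ is independent of the anchor and the other points taken together.

We write $T(t)$ for the support set after all pivots up to and including time $t$, and similarly $c(t)$, $r(t)$ and $\mu(t)$. The *depth* of $p$ at time $t$ is $\delta_p(t)=r(t)-\|p-c(t)\|$. We abbreviate

$$L=\sqrt{2\ln n},\qquad H=H(t)=\frac{\sqrt d\,L}{1-t},\qquad K=K(t)=\min\{d,H\}.$$

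All three are at least $1$. For a standard normal vector $Z$ in $\mathbb R^j$ with first coordinate $Z_1$, and for $x\ge 0$, we use the standard estimates

$$\Pr(|Z_1|>x)\le e^{-x^2/2},\qquad \Pr(\|Z\|>\sqrt j+x)\le e^{-x^2/2}. \tag{5}$$

**General position.** We say that $S$ is in *general position* if $z_p\neq0$ at $c=\mathrm{CC}(T)$ for every support set $T$ and every $p\in S\setminus T$. A perturbed set has this property almost surely, since spheres are null sets.

**Lemma 3.** *Almost surely, the pivots take place at distinct times in $(0,1)$.*

*Proof.* A pivot at time $0$ requires two points at the same distance from $a$. One of them differs from $s$, so this has probability zero.

Suppose that two consecutive pivots take place at a time $\tau>0$. By Theorem 1, they exchange different points $p,p'$, which we name so that $p'\ne s$. Both have weight and slack zero. Remove them, where present, from the support set between the two pivots, and call the result $U$. It is nonempty because the weights sum to $\tau$. By Lemma 1, the slacks of $p$ and $p'$ with respect to $U$ both vanish at time $\tau$.

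Now fix the indices of $U,p,p'$. In general position, the slack of $p$ with respect to $U$ is an affine function of time that is nonzero at time $1$. So it has at most one zero, which is determined by $U$, $p$ and $a$. The point $p'$ must then lie on a sphere determined by $U$, $p$ and $a$, which has probability zero. $\square$

**Entering points.** A point can enter during a short time interval only if it starts at small depth or ends with small weight.

**Lemma 4.** *Let $R=\max_{q\in S}\|q-a\|$, let $0\le t<t+h\le1$, and let $p\in T(t+h)$. Then*

$$\delta_p(t)\le2Rh\qquad\text{and}\qquad r(t)\,\delta_p(t)\,\mu_p(t+h)\le2R^2h^2 .$$

*Proof.* Take $a$ as the origin. The velocity $v$ of the center is then the point of $\operatorname{aff}(T)$ closest to the origin, so $\|v\|\le R$. Hence $r$ and $\|p-c\|$ each change at rate at most $R$. As $\delta_p(t+h)=0$, the first claim follows.

The quantity $\zeta=r^2-\|c\|^2$ of (3) is continuous in time, with slope $-2\langle q,v\rangle=-2\|v\|^2\ge-2R^2$. Let primes indicate time $t+h$. Using $\mu_qz_q=\mu'_qz'_q=0$, and then (1) and (3), we get

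$$-\sum_q(\mu'_qz_q+\mu_qz'_q)=\sum_q(\mu'_q-\mu_q)(z'_q-z_q)=h(\zeta'-\zeta)+2\|c'-c\|^2\ge-2R^2h^2 .$$

All weights and slacks are nonnegative, so $\mu'_pz_p\le2R^2h^2$. Finally, $z_p=\delta_p\,(r+\|p-c\|)\ge r\delta_p$. $\square$

**Small weights are rare.** Here we use only the randomness of the anchor. We need Stein's formula and its second-order version [19, (1.1) and Theorem 2.1 of the arXiv version]: if $g$ is standard normal and $F:\mathbb R^d\to\mathbb R^d$ is Lipschitz, then

$$\mathbb E\langle g,F\rangle=\mathbb E\operatorname{div}F,\qquad \mathbb E\big(\langle g,F\rangle-\operatorname{div}F\big)^2=\mathbb E\big(\|F\|^2+\operatorname{tr}((\nabla F)^2)\big), \tag{6}$$

with $F$ and its derivatives evaluated at $g$.

**Lemma 5.** *Fix a set $S$ in general position with $D\le\Delta$, and fix $t\in(0,1)$. Let $a$ be given by* (2), *and put $k=|T(t)|$. Then $\mathbb Ek^2\le25K^2$, and for $0<x<t/(d+1)$,*

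$$\Pr\Big(\min_{p\in T(t)}\mu_p(t)<x\Big)\le36HKx+2(d+1)^2H^2x^2 .$$

*Proof.* Put $\rho=(1-t)\Delta/\sqrt d$, so that $H=\Delta L/\rho$. Let $b=(1-t)a=(1-t)s+\rho g$ and $y=\sum_p\mu_pp$. Then (1) reads $b=c-y$.

*A subdivision.* Fix a support set $T$. By Lemma 1, $b\mapsto(c,\mu)$ is an affine bijection from $\mathbb R^d$ onto the product of two affine spaces: the points equidistant from $T$, and the weight vectors on $T$ with sum $t$. Let $Q_T$ be the closed polyhedron of all $b$ for which $(T,t)$ is valid. The slacks depend only on $c$. So in the coordinates $(c,\mu)$, the set $Q_T$ is the product of a polyhedron and the simplex $\{\mu\ge0\}$.

The sets $Q_T$ cover $\mathbb R^d$ by Theorem 1. None of the functions $\mu_p$, $p\in T$, vanishes identically in $b$. By general position, neither does any $z_p$ with $p\notin T$. Outside a null set, a valid $T$ therefore consists of all points on the boundary of $B_S(t)$. Hence different sets $Q_T$ overlap only in null sets.

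*The size of the support.* By Lemma 2, $y=c-b$ is a function of $b$ alone. It is affine on each $Q_T$ and hence Lipschitz. On $Q_T$, the vector $y$ varies parallel to $\operatorname{aff}(T)$, while $c$ varies orthogonally to it. Thus the derivative of

$$F(g)=(ts-y)/\rho$$

is almost everywhere the orthogonal projection onto the direction space of $\operatorname{aff}(T(t))$. Consequently, $\operatorname{div}F=\operatorname{tr}((\nabla F)^2)=k-1$.

Let $G=\max_{p\in S}|\langle g,p-s\rangle|$. Jensen's inequality gives

$$\exp\big(\mathbb EG^2/4\Delta^2\big)\le\sum_p\mathbb E\exp\big(\langle g,p-s\rangle^2/4\Delta^2\big)\le\sqrt2\,n,$$

so $\mathbb EG^2\le4\Delta^2L^2$. Since $ts-y=\sum_p\mu_p(s-p)$, we have $\|F\|\le tH$ and $|\langle g,F\rangle|\le tG/\rho$. Hence $\mathbb E\langle g,F\rangle^2\le4t^2H^2$, and (6) yields

$$\mathbb E(k-1)\le2tH,\qquad \mathbb E(k-1)^2\le8t^2H^2+2(t^2H^2+2tH)\le14tH^2 .$$

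Together with $k\le d+1$, this gives

$$\mathbb E\,k(k-1)\le16\,tHK,\qquad \mathbb Ek^2\le25K^2 . \tag{7}$$

*Shifting the weights.* On each $Q_T$, with $k=|T|$, consider the map that keeps $c$ and replaces $\mu_p$ by $x+(1-kx/t)\mu_p$ for all $p\in T$. It maps $Q_T$ bijectively onto the part of $Q_T$ where all these weights are at least $x$. Its Jacobian determinant is $(1-kx/t)^{k-1}$. It sends $g$ to $g-xu/\rho$, where

$$u=\sum_{p\in T}(p-y/t).$$

As $y/t\in\operatorname{conv}(S)$, we have $\|u\|\le2k\Delta$ and $|\langle g,u\rangle|\le2kG$. Changing variables in each $Q_T$ and summing, we obtain

$$\begin{aligned}
\Pr\Big(\min_{p\in T(t)}\mu_p\ge x\Big)&=\mathbb E\Big[\Big(1-\frac{kx}t\Big)^{k-1}\exp\Big(\frac{x\langle g,u\rangle}\rho-\frac{x^2\|u\|^2}{2\rho^2}\Big)\Big]\\
&\ge1-x\,\mathbb E\Big[\frac{k(k-1)}t+\frac{2kG}\rho\Big]-2(d+1)^2H^2x^2 .
\end{aligned}$$

The last step uses Bernoulli's inequality and $\alpha e^{-\beta}\ge\alpha-\beta$ for $\alpha\in[0,1]$, $\beta\ge0$. By (7) and the Cauchy–Schwarz inequality, the remaining expectation is at most $16HK+20HK$. $\square$

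**Small depths are rare.** We now turn to the noise. The probability that a Gaussian point lies just inside a ball can be charged to the probability that it lies outside.

**Lemma 6.** *Let $p=\bar p+\sigma Z$ with $Z$ standard normal, let $B(c,r)$ be a fixed ball, and let $0<\delta\le\sigma/(6L)$. Then*

$$\Pr\big(r-\delta\le\|p-c\|\le r\big)\le\frac{2\delta}\sigma\Big(3L\Pr\big(p\notin B(c,r)\big)+\frac6n\Big).$$

*Proof.* After scaling and a rigid motion, we may assume that $\sigma=1$, $c=0$ and $\bar p=(\ell,0,\dots,0)$. Write $Z=(Z_1,Z')$. Let $f$ be the density of $X=\|p\|$, and $\gamma$ that of $p$. For $u>0$, the divergence theorem for the field $\gamma(x)\,x/\|x\|$ on $\{\|x\|>u\}$ gives

$$f(u)=\mathbb E\Big[\frac{\langle Z,p\rangle-(d-1)}X\,\mathbf 1_{X>u}\Big].$$

Since $X\ge|\ell+Z_1|$ and $X\ge\|Z'\|$, the fraction satisfies

$$\frac{Z_1(\ell+Z_1)}X+\frac{\|Z'\|^2-(d-1)}X\ \le\ W:=|Z_1|+2\big(\|Z'\|-\sqrt{d-1}\big)^+ .$$

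By (5), $\Pr(W>3x)\le2e^{-x^2/2}$. Hence $\mathbb E(W-3L)^+\le6e^{-L^2/2}/L\le6/n$, and so

$$f(u)\le3L\Pr(X>u)+6/n .$$

Let $P$ be the probability to be bounded. Integration over $u$ gives $P\le\delta\,\big(3L(P+\Pr(X>r))+6/n\big)$. The claim follows from $3L\delta\le1/2$. $\square$

**Lemma 7.** *Let $t\in(0,1)$ and $0<\delta\le\sigma/(6L)$. For the anchor* (2),

$$\Pr\big(D\le\Delta\text{ and }\delta_p(t)\le\delta\text{ for some }p\in S\setminus(T(t)\cup\{s\})\big)\le48LK\delta/\sigma .$$

*For the anchor $s$, the same holds with $d$ in place of $K$.*

*Proof.* For $p\ne s$, let $B_p=B_{S\setminus\{p\}}(t)$, formed with the same anchor. Let $E_p$ be the event that all points other than $p$ lie within distance $\Delta$ of $s$. The pair $(B_p,E_p)$ is independent of $p$.

If $p\notin T(t)$, then $(T(t),t)$ is also valid for $S\setminus\{p\}$, so $B_p=B_S(t)$ by Lemma 2. The event in question thus implies that, for some $p\ne s$, the event $E_p$ holds and $p$ lies in $B_p$ within distance $\delta$ of the boundary. We condition on everything except $p$ and apply Lemma 6. Summing over $p$ bounds the probability by

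$$\frac{2\delta}\sigma\,(3L\,\mathbb EY+6),$$

where $Y$ counts the points $p\ne s$ for which $E_p$ holds and $p\notin B_p$.

As just seen, $p\notin B_p$ implies $p\in T(t)$. So $Y\le|T(t)|$. If $D>\Delta$, then $E_p$ holds for at most one $p$, and $Y\le1$. Applying Lemma 5 to the sets $S$ with $D\le\Delta$, we get $\mathbb EY\le5K+1$. For the anchor $s$, we use $Y\le d+1$ instead. $\square$

**Counting the pivots.** It remains to combine these estimates and integrate over time.

*Proof of Theorem 2.* Let $I$ be the number of insertions of points other than $s$. These points are deleted at most $I+1$ times in total. By Theorem 1, no two consecutive pivots both exchange $s$. Therefore $N\le4I+4$.

Keep $\Delta$ fixed. Let $\mathcal E$ be the event that $\Delta/2<D\le\Delta$ and, for the anchor (2), that $\|g\|^2\le2d$. On $\mathcal E$ we have $R\le3\Delta$ and $r(t)\ge D/2>\Delta/4$. By Lemma 4, every $p\in T(t+h)$ then satisfies

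$$\delta_p(t)\le6\Delta h,\qquad \delta_p(t)\,\mu_p(t+h)\le72\Delta h^2 . \tag{8}$$

Let $P(t,h)$ be the probability that $\mathcal E$ holds and $T(t+h)\setminus T(t)$ contains a point other than $s$. Fix $\eta\in(0,1/2)$. The following estimates hold for all sufficiently small $h$, uniformly for $t,t+h\in[\eta,1-\eta]$. We first treat the anchor (2).

The first inequality in (8) and Lemma 7 give

$$P(t,h)\le288\,h\,LK\Delta/\sigma . \tag{9}$$

For a second bound, put $\delta=h\sqrt{\Delta\sigma H/L}$ and $x=72\Delta h^2/\delta$. By (8), an entering point has $\delta_p(t)\le\delta$ or $\mu_p(t+h)<x$. We apply Lemma 7 at time $t$ and Lemma 5 at time $t+h$. Since $H$ and $K$ are Lipschitz on $[\eta,1-\eta]$, this yields

$$P(t,h)\le(48+36\cdot72)\,h\,K\sqrt{LH\Delta/\sigma}+O(h^2). \tag{10}$$

The constant in $O(h^2)$ may depend on all parameters except $t$ and $h$.

Divide $[\eta,1-\eta]$ into intervals of equal length $h$. By Lemma 3, almost surely each interval contains at most one pivot once $h$ is small enough. Each insertion in $(\eta,1-\eta]$ is then visible in $T(t+h)\setminus T(t)$ for an interval of its own. By Fatou's lemma, the contribution of these insertions to $\mathbb E[I\,\mathbf 1_{\mathcal E}]$ is at most $\liminf_{h\to0}\sum_tP(t,h)$. By (9) and (10), this sum is bounded by Riemann sums, up to an error that vanishes with $h$. We then let $\eta\to0$, using monotone convergence.

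To evaluate the resulting integrals, put $H_0=\sqrt d\,L$, substitute $u=1-t$, and split at $u=H_0/d$:

$$\int_0^1K\sqrt H\,dt\le\int_0^\infty\min\Big\{d,\frac{H_0}u\Big\}\sqrt{\frac{H_0}u}\,du=4dL,\qquad \int_0^1K\,dt\le\sqrt d\,L\,(1+\ln d).$$

We conclude that

$$\mathbb E[I\,\mathbf 1_{\mathcal E}]=O\Big(\min\big\{dL^{3/2}\sqrt{\Delta/\sigma},\ \ \sqrt d\,L^2(\log d)\,\Delta/\sigma\big\}\Big). \tag{11}$$

For the anchor $s$, inequality (9) holds with $d$ in place of $K$, and the same argument gives

$$\mathbb E[I\,\mathbf 1_{\mathcal E}]=O(dL\Delta/\sigma). \tag{12}$$

Finally, we return to the actual algorithm. By Markov's inequality, $\|g\|^2\le2d$ has probability at least $1/2$, so redrawing $g$ costs at most a factor of two. On the event $\Delta/2<D\le\Delta$, where $\Delta$ is a power of two, the algorithm uses exactly this value of $\Delta$.

By (5), with probability at least $1-n^{-(d+1)}$, all $Z_i$ have norm at most $\sqrt d+\sqrt{2(d+2)\ln n}$. In that case, the algorithm's value of $\Delta$ is $O(\sigma\kappa)$. The opposite case contributes at most $1$ to $\mathbb EI$, by Theorem 1. Summing (11) or (12) over all powers of two up to $O(\sigma\kappa)$ gives geometric series, and both claims follow. $\square$

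## 5 Difficult Inputs

During an iteration of our algorithm, some input point stays on the boundary of the ball. The same is true of the algorithm in [4], whatever its pivot rule. This property alone forces many iterations. The construction uses densely sampled circles, in the spirit of the sphere construction for linear programs in [10].

**Theorem 3.** *For all sufficiently small $\sigma$, there is a $\sigma$-perturbed set $S$ of $n=3\lceil\sigma^{-1/2}\rceil$ points in the plane for which the following holds with probability at least $1-1/n$. Let $c_0,\dots,c_N$ be any sequence of centers in which consecutive members have a common farthest point in $S$. If $c_0$ lies within distance $1/10$ of a point of $S$ and $c_N$ is the center of $\mathrm{SEB}(S)$, then*

$$N=\Omega\big(\sigma^{-1/2}\log^{-1/4}(1/\sigma)\big).$$

*Proof.* Let $o_1,o_2,o_3$ be the vertices of an equilateral triangle with center $0$ and circumradius $1/2$. Place $n/3$ equally spaced points on the circle of radius $1/20$ around each $o_i$. With probability at least $1-1/n$, the noise moves no point by more than $\xi=2\sigma\sqrt{\ln n}$. Assume this, and put $\varepsilon=\xi+n^{-2}$.

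For a center $c$, let $R_j=\|c-o_j\|$, and let $\theta_j(c)$ be the angle at $o_j$ between $c$ and $0$. Choose an index $i$ with maximal $R_i$, and put $\theta(c)=\theta_i(c)$. Averaging the three squared distances gives

$$R_i^2\ge1/4+\|c\|^2. \tag{13}$$

We claim that any farthest point of $c$ determines $\theta(c)$ up to $O(\sqrt\varepsilon)$.

Let $q$ be a point on the $j$-th circle, and let $\alpha$ be the angle between $q-o_j$ and $o_j-c$. If $R_j\ge1/4$, the law of cosines gives

$$\|c-q\|=R_j+1/20-\Theta(\alpha^2),$$

with absolute constants. Hence the largest distance from $c$ to $S$ is at least $R_i+1/20-O(\varepsilon)$. If it is attained by the perturbed copy of $q$, then $R_j\ge R_i-O(\varepsilon)\ge1/4$ and $\alpha=O(\sqrt\varepsilon)$. So $q$ determines $\theta_j(c)$ up to $O(\sqrt\varepsilon)$.

If $j\ne i$, let $c^*$ be the mirror image of $c$ in the bisector of $o_i$ and $o_j$. Then $\theta_i(c)=\theta_j(c^*)$, and

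$$\|c-c^*\|=\frac{R_i^2-R_j^2}{\|o_i-o_j\|}=O(\varepsilon R_j).$$

Thus $\theta(c)=\theta_j(c)+O(\varepsilon)$, and the claim follows. In particular, $\theta$ changes by $O(\sqrt\varepsilon)$ between consecutive centers.

The start $c_0$ is within distance $1/5$ of a vertex of the triangle, so

$$\theta(c_0)\ge\pi/6-\arcsin\frac{2}{5\sqrt3}>\pi/12.$$

The optimal radius is at most $1/2+1/20+\xi$, so $R_i\le1/2+O(\varepsilon)$ at $c_N$. By (13), $\|c_N\|=O(\sqrt\varepsilon)$, and hence $\theta(c_N)=O(\sqrt\varepsilon)$. It follows that $N=\Omega(1/\sqrt\varepsilon)$. $\square$

Theorem 3 applies to the algorithm of [4] with every pivot rule and every input point as the start. Our random anchor lies within distance $1/10$ of $s$ with constant probability on this instance, so the lower bound also holds for our algorithm in expectation. For $d=2$ and this value of $n$, Theorem 2(i) is therefore tight up to a factor of $O(\log(1/\sigma))$. We have not shown that the factor $d$ in front of $\sigma^{-1/2}$ is necessary.

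## References

1. Welzl, E.: Smallest enclosing disks (balls and ellipsoids). In: New Results and New Trends in Computer Science. LNCS 555, Springer (1991) 359–370
2. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20** (1980) 223–228
3. Gärtner, B.: A subexponential algorithm for abstract optimization problems. SIAM J. Comput. **24** (1995) 1018–1035
4. Fischer, K., Gärtner, B., Kutz, M.: Fast smallest-enclosing-ball computation in high dimensions. In: Proc. 11th European Symposium on Algorithms (2003) 630–641
5. Hopp, T.H., Reeve, C.P.: An algorithm for computing the minimum covering sphere in any dimension. Technical Report NISTIR 5831, NIST (1996)
6. Dearing, P.M., Zeck, C.R.: A dual algorithm for the minimum covering ball problem in $\mathbb R^n$. Oper. Res. Lett. **37** (2009) 171–175
7. Cavaleiro, M., Alizadeh, F.: A faster dual algorithm for the Euclidean minimum covering ball problem. arXiv:1706.10256 (2017)
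8. Disser, Y., Mosis, N.: Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680 (2026)
9. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. J. ACM **51** (2004) 385–463
10. Bach, E., Huiberts, S.: Optimal smoothed analysis of the simplex method. arXiv:2504.04197 (2025)
11. Li, Y., Singer, Y.: The well tempered Lasso. arXiv:1806.03190 (2018)
12. Sharma, D.: Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887 (2026)
13. Markowitz, H.: The optimization of a quadratic function subject to linear constraints. Naval Res. Logist. Quart. **3** (1956) 111–133
14. Best, M.J.: An algorithm for the solution of the parametric quadratic programming problem. In: Applied Mathematics and Parallel Computing. Physica (1996) 57–76
15. Murty, K.G.: Note on a Bard-type scheme for solving the complementarity problem. Opsearch **11** (1974) 123–130
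16. Klafszky, E., Terlaky, T.: Some generalizations of the criss-cross method for quadratic programming. Optimization **24** (1992) 127–139
17. Gärtner, B., Welzl, E.: A simple sampling lemma: Analysis and applications in geometric optimization. Discrete Comput. Geom. **25** (2001) 569–590
18. Meyer, M., Woodroofe, M.: On the degrees of freedom in shape-restricted regression. Ann. Statist. **28** (2000) 1083–1104
19. Bellec, P.C., Zhang, C.-H.: Second order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist. **49** (2021) 1864–1903; arXiv:1811.04121
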